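# On the Weight Decay Path of Deep Linear Networks: One Phase Transition Can Split into $2^{\Theta(n^2)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deep linear network, the function selected by weight decay can jump as the regularization parameter varies. For whitened inputs in dimension $n$, a theorem of Kamber and Parhi gives a unique end-to-end minimizer at all but at most $n$ values of this parameter. We determine how far this extends to inputs that are not exactly whitened. For every depth $L\ge3$, we construct open sets of data, arbitrarily close to the problem of factorizing the identity matrix, on which uniqueness fails at $2^{\Omega(n^2)}$ values. At each of these values the layer norms jump, and two minimizers disagree by a constant amount in one fixed entry, although the rank never changes. We also prove a matching upper bound of $2^{O(n^2)}$ for all full-rank inputs and almost all labels. The constants in both exponents are independent of the depth and the width.

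**Keywords:** weight decay, deep linear networks, deep matrix factorization, uniqueness, regularization path, phase transition, Schatten quasi-norm

## 1 Introduction

Weight decay comes with a parameter $\lambda$ that has to be tuned, so it matters how the optimal network depends on $\lambda$. Linear networks are the simplest setting in which depth affects this dependence. With two layers, the end-to-end problem is strictly convex and its solution is continuous in $\lambda$. With three or more, the solution can jump (Ziyin and Ueda, 2022).

Kamber and Parhi (2026) located these jumps for deep matrix factorization, that is, for whitened inputs. They showed that the end-to-end minimizer is unique, and that all minimizers have the same layer norms, unless a singular value of the target equals an explicit threshold depending on $\lambda$. An $n\times n$ target therefore has at most $n$ exceptional values of $\lambda$.

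They connect this result to network training through the equivalence of the two problems for inputs with full-rank covariance. Whitening the inputs, however, changes the penalty on the first layer. We therefore ask how large the exceptional set can be when the inputs are only close to white.

One might expect $n$ exceptional values, or at worst one for each of the $2^n$ ways to keep or discard $n$ modes. The answer is $2^{\Theta(n^2)}$. Our examples are perturbations of the most degenerate case excluded by Kamber and Parhi, in which every singular value lies at the threshold.

Section 2 sets up the problem and Section 3 proves both bounds. Section 4 discusses their scope, and Section 5 concludes.

### 1.1 Contributions

The following hold for every depth $L\ge3$.

- Near the collapse threshold, varying $\lambda$ simulates a parametric linear optimization problem over the largest isotropic subspaces of any given list of bilinear forms (Theorem 6).
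- Every neighborhood of the data set $(I_n,I_n)$, which has one first-order transition, contains an open set of data with $2^{\Omega(n^2)}$ first-order transitions (Theorem 10).
- No data set with full-rank inputs has more than $2^{66n^2}$ first-order transitions. For almost all labels, the end-to-end minimizer is unique at every other value of $\lambda$ (Theorem 11).

### 1.2 Related Work

**Regularized Linear Networks.** Chen, Jiang and Wang (2025) classified the critical points of regularized deep matrix factorization. Ziyin, Li and Meng (2022) studied the global minima of scalar-output networks with weight decay. Mehta et al. (2018) used algebraic geometry to bound the number of critical points under a generalized $\ell^2$ penalty.

**Phase Transitions and Regularization Paths.** Ziyin and Ueda (2022) identified the first-order transition to the zero network in deep models. Ladewig, Ersoy and Wiesner (2026) related a cascade of transitions to the successive detection of features. We know of no earlier superpolynomial lower bound on the number of transitions of a fully connected linear network. Exponentially long regularization paths are known for support vector machines (Gärtner, Jaggi and Maria, 2012) and the Lasso (Mairal and Yu, 2012). Those results count the bends of a continuous path, caused by changes in an active set. Here the path is discontinuous, the penalty is orthogonally invariant, and the rank stays fixed.

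**Techniques.** The weights in Lemma 7 come from the degeneration of $m\times m$ matrix multiplication to $\Omega(m^2)$ independent products due to Strassen (1987). Isotropic subspaces were studied as an analogue of independent sets by Bei et al. (2021), and Reineke (2013) encoded polynomial equations by configurations of subspaces. Placing feasible points on a parabola is a standard device in parametric optimization; compare Carstensen (1983). The upper bound uses the theory of Khovanskii (1991).

## 2 Notation, Preliminaries, and Problem Setup

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\sigma_{\max}$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $[k]=\{1,\dots,k\}$. Projections are always orthogonal. The polynomial $h_j$ is the sum of all monomials of degree $j$ in its arguments. Throughout,

$$L\ge3,\qquad q:=2/L,\qquad p:=L-1,\qquad R(M):=\sum_i\sigma_i(M)^q .$$

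### 2.1 Problem Setup

Let $X$ and $Y$ be data matrices with $n$ rows and one column per sample, with $XX^\top$ positive definite. We minimize

$$\|Y-W_L\cdots W_1X\|_F^2+\frac\lambda L\sum_{i=1}^L\|W_i\|_F^2, \tag{1}$$

where $\lambda>0$ and all hidden widths are at least $n$. Deep matrix factorization is the case $X=I$. The following variational formula is well known.

**Theorem 1** (see Kamber and Parhi, 2026, Appendix A). *The minimum of $\frac1L\sum_i\|W_i\|_F^2$ subject to $W_L\cdots W_1=M$ equals $R(M)$.*

Put $\Sigma=XX^\top$ and $C=YX^\top$. By Theorem 1, the end-to-end products of the global minimizers of (1) are exactly the global minimizers of

$$F(M):=\operatorname{tr}(M\Sigma M^\top)-2\langle C,M\rangle+\lambda R(M). \tag{2}$$

We call these the *minimizers for* $(\Sigma,C,\lambda)$. Rescaling the layers shows that every layer of an optimal factorization has squared Frobenius norm $R(M)$.

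**Definition 2.** For fixed data, $\lambda$ is *exceptional* if (2) has more than one minimizer. It is a *first-order transition* if two minimizers have different values of $R$.

The first-order transitions are thus the points where the layer norms jump and the optimal loss has a kink.

**Theorem 3** (Kamber and Parhi, 2026, Theorem 10). *If $X=I$, then $\lambda$ can be exceptional only if $(1-\frac q2)\lambda^{\frac1{2-q}}(1-q)^{\frac{q-1}{2-q}}$ is a singular value of $Y$.*

For general $\Sigma$, the singular vectors of a minimizer are not known in advance, but the objective still splits over them. A *triple* $(\sigma,u,v)$ consists of a positive number and two unit vectors. Define

$$f(\sigma,u,v):=\sigma^2v^\top\Sigma v-2\sigma u^\top Cv+\lambda\sigma^q .$$

**Lemma 4.**

1. *If $M=\sum_i\sigma_iu_iv_i^\top$ is a compact singular value decomposition (SVD), then $F(M)=\sum_if(\sigma_i,u_i,v_i)$.*
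2. *Minimizers exist. If the parameters converge to $(\Sigma,C,\lambda)$ with $\Sigma\succ0$, then their minimizers stay bounded, and every limit point is a minimizer for $(\Sigma,C,\lambda)$.*
3. *If $\sigma_{\max}(C)\le\lambda$, then no minimizer has a singular value in $(0,1/8)$.*

*Proof.* Part 1 follows from the orthonormality of the $u_i$. Part 2 holds because $F$ is jointly continuous and is coercive locally uniformly in the parameters. For part 3, note that $1-q\ge1/3$. If $\sigma<1/8$, then $f\ge\lambda\sigma^q(1-2\sigma^{1-q})>0$, so deleting this triple decreases $F$. ∎

## 3 The Number of Phase Transitions in Deep Linear Networks

### 3.1 Minimizers at the Collapse Threshold

For $\Sigma=(L-2)I$, $C=(L-1)I$ and $\lambda=L$, all singular values lie at the threshold of Theorem 3 after rescaling, and every projection is a minimizer. We first deform this instance so that only the projections satisfying prescribed constraints survive.

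Divide the $n$ coordinates into $k$ blocks. Fix numbers $1=z_1<\dots<z_k\le2$ and a symmetric block matrix $E$ with zero diagonal blocks. For small $\varepsilon\ge0$, define block matrices

$$G=I+\varepsilon E,\qquad H_{ab}=h_{p-1}(z_a,z_b)\,G_{ab},\qquad K_{ab}=z_az_b\,h_{p-2}(z_a,z_b)\,G_{ab}.$$

All three are positive definite. Set

$$V=G^{1/2},\qquad \Sigma_0=V^{-1}KV^{-1},\qquad C_0=(pV^{-1}HV^{-1})^{1/2}.$$

Let $V_a$ be the $a$th block column of $V$, and put

$$\rho_a=z_a^{-L/2},\qquad U_a=\frac{\rho_az_a}{p}\,C_0V_a,\qquad U=[U_1\ \cdots\ U_k].$$

Then

$$V_a^\top V_b=G_{ab},\qquad U_a^\top U_b=\frac{\rho_az_a\rho_bz_b}{p}\,h_{p-1}(z_a,z_b)\,G_{ab}. \tag{3}$$

In particular, $V_a$ and $U_a$ have orthonormal columns. All these matrices are smooth in $\varepsilon$. At $\varepsilon=0$ we have $U=V=I$, and $\Sigma_0$ and $C_0$ are block diagonal with blocks $(p-1)z_a^pI$ and $pz_a^{(p-1)/2}I$.

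In Sections 3.1 and 3.2, implied constants may depend on $L,n,E$, the $z_a$, and the matrices $S,B$ introduced below. They do not depend on $\varepsilon$, on the triple, or on the later parameters $t,\tau$.

Write $F_0$ and $f_0$ for the objectives associated with $(\Sigma_0,C_0,L)$. Given a triple and an index $a$, we use the coordinates

$$x=V^{-1}v,\qquad y=U^{-1}u,\qquad s=\sigma-\rho_a,\qquad \Delta^2=|x-y|^2+\sum_{b\ne a}|x_b|^2,$$

where $x_b$ is the $b$th block of $x$.

**Lemma 5.** *The following hold for all sufficiently small $\varepsilon>0$.*

1. *We have $f_0\ge0$, with equality exactly at the triples $(\rho_a,U_a\xi,V_a\xi)$, where $a\in[k]$ and $|\xi|=1$.*
2. *The minimum of $F_0$ is zero. Its minimizers are the matrices*
$$\sum_a\rho_aU_aP_aV_a^\top,\quad\text{with projections }P_a\text{ satisfying }P_aE_{ab}P_b=0\text{ for }a\neq b. \tag{4}$$
*At such a matrix, $R=\sum_a\operatorname{rank}(P_a)/z_a$.*
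3. *There are constants $c,c_a>0$, independent of $\varepsilon$, such that whenever $|s|+\Delta\le\varepsilon$,*
$$f_0\ge(c_a-O(\varepsilon))s^2+c\Delta^2. \tag{5}$$
*If also $\Delta=0$, then $f_0=c_as^2+O(|s|^3)$.*

*Proof.* Put $z=\sigma^{-q}$, so that $L\sigma^q=\sigma^2z^p+p/z$. Completing the square in $u$ gives

$$f_0=\frac pz\Big|u-\frac{\sigma z}{p}C_0v\Big|^2+\sigma^2x^\top(K-zH+z^pG)x. \tag{6}$$

Linear interpolation of $z^p$ at $z_a$ and $z_b$ gives the polynomial identity

$$z^p-zh_{p-1}(z_a,z_b)+z_az_bh_{p-2}(z_a,z_b)=(z-z_a)(z-z_b)h_{p-2}(z,z_a,z_b).$$

The second term of (6) is therefore

$$\sigma^2\sum_{a,b}(z-z_a)(z-z_b)h_{p-2}(z,z_a,z_b)\,x_a^\top G_{ab}x_b .$$

For each $z>0$, the positive numbers $h_{p-2}(z,z_a,z_b)$ are within a factor $2^{p-2}$ of one another. Hence the terms with $a\ne b$ total at most $O(\varepsilon)$ times the sum of those with $a=b$ in absolute value, uniformly in $z$.

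Applying $U^{-1}$ to the vector in the first term of (6) gives the vector with blocks $y_b-\mu_bx_b$, where $\mu_b=\sigma z/(\rho_bz_b)$. Since $U=I+O(\varepsilon)$, we obtain

$$f_0\ge(1-O(\varepsilon))\sum_bg_b,\qquad g_b:=\frac pz|y_b-\mu_bx_b|^2+\sigma^2(z-z_b)^2h_{p-2}(z,z_b,z_b)|x_b|^2. \tag{7}$$

Thus $f_0\ge0$. Since $x\ne0$, equality forces $z=z_a$ for some $a$, with $x=y$ supported on block $a$. Conversely, (6) vanishes at these triples. This proves part 1.

By Lemma 4, $F_0\ge0=F_0(0)$, and $F_0(M)=0$ exactly when all triples in an SVD of $M$ are zeros of $f_0$. By (3), two such triples with the same index have orthogonal left and right vectors exactly when $\xi^\top\xi'=0$. For indices $a\ne b$, the condition is $\xi^\top E_{ab}\xi'=0$. Grouping the triples by index proves part 2.

For part 3, let

$$\phi_a(\sigma)=\frac pz(1-\mu_a)^2+\sigma^2(z-z_a)^2h_{p-2}(z,z_a,z_a).$$

This is the value of $f_0$ when $\Delta=0$. It does not depend on $\varepsilon$, and it equals $c_as^2+O(|s|^3)$ with $c_a>0$.

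Suppose $|s|+\Delta\le\varepsilon$. For $b\ne a$, the difference $z-z_b$ is bounded away from zero, so $g_b$ is at least a constant times $|x_b|^2+|y_b|^2$. For the remaining block, expanding the square gives

$$g_a=\phi_a(\sigma)|x_a|^2+\frac pz\mu_a|y_a-x_a|^2+\frac pz(1-\mu_a)\big(|y_a|^2-|x_a|^2\big).$$

Since $|u|=|v|=1$, equation (3) shows that $|x_a|^2$ and $|y_a|^2$ are both $1+O(\varepsilon\Delta)$. Also $\mu_a=1+O(|s|)$, so the last term is $O(\varepsilon|s|\Delta)$. Substituting into (7) proves (5). ∎

### 3.2 Selecting Minimizers with the Regularization Parameter

Let $J_1,\dots,J_r$ be real $d\times d$ matrices. Call a projection $P$, or its range, *isotropic* if $PJ_jP=0$ for all $j$. Let $\mathcal P$ be the compact set of isotropic projections of maximum rank. For $n\ge2(r+1)d$, define the $n\times n$ projection

$$\widehat P=\operatorname{diag}(\underbrace{P,\dots,P}_{r+1},\underbrace{I-P,\dots,I-P}_{r+1},I),$$

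where the last block is omitted if it is empty.

We now lower $\lambda$ slightly and perturb the data. The first-order effect restricts the minimizers to a neighborhood of these projections. The second-order effect chooses among them.

**Theorem 6.** *Let $S,B$ be symmetric $d\times d$ matrices and let $0<\delta<1/20$. There are $t\in(0,\delta)$ and a nonempty open set of pairs $(\Sigma,C)$, satisfying*

$$\|\Sigma-(L-2)I\|_F<\delta,\qquad\|C-(L-1)I\|_F<\delta,$$

*with the following property. For every $\tau\in[1,2]$ and every minimizer $M$ for $(\Sigma,C,L-t\tau)$, some $P\in\mathcal P$ satisfies*

$$\|M-\widehat P\|_F<\delta,\qquad\langle B-\tau S,P\rangle<\min_{P'\in\mathcal P}\langle B-\tau S,P'\rangle+\delta. \tag{8}$$

*Proof.* **Step 1: the minimizers of largest norm.** Use the blocks of $\widehat P$. Call the first $r+1$ blocks *left* and the next $r+1$ blocks *right*. Set $E_{ab}=I$ for $a$ left and $b$ right, and $E_{1,1+j}=J_j$ for $j\in[r]$. Complete $E$ by symmetry and zeros. Choose the $z_a$ with $z_k<1+1/n$. Then

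$$g:=\sum_{a\text{ left}}\frac1{z_a}-\sum_{b\text{ right}}\frac1{z_b}\qquad\text{satisfies}\qquad 0<gd<\frac12 .$$

We claim that $R$ is maximized over (4) exactly at the matrices

$$M(P):=\sum_a\rho_aU_a\widehat P_{aa}V_a^\top,\qquad P\in\mathcal P .$$

Given projections as in (4), let $j$ be the dimension of the sum of the ranges of the left projections. Each right projection has rank at most $d-j$. Hence

$$R\le R_0+gj-\sum_{a\text{ left}}\frac{j-\operatorname{rank}P_a}{z_a},$$

where $R_0$ is the value obtained when the left projections are zero and all others are identities. If some left projection has rank less than $j$, then $R<R_0$. Otherwise all left projections equal one projection $P$, which is isotropic. Equality in the bound then requires $P_a=\widehat P_{aa}$ for every $a$. Since $g>0$, the claim follows.

We take $z_k$ close enough to $1$, and then $\varepsilon$ small enough, that $\Sigma_0$, $C_0$ and $M(P)$ are within $\delta/2$ of $(L-2)I$, $(L-1)I$ and $\widehat P$, respectively.

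**Step 2: the perturbation.** Put $\theta=\sqrt\varepsilon$, $\gamma_a=q\rho_a^{q-1}$ and $\nu=2c_1/\gamma_1$. Let $\widetilde U,\widetilde V$ be the first block rows of $U^{-1},V^{-1}$, so that $y_1=\widetilde Uu$ and $x_1=\widetilde Vv$. Define

$$\Sigma_t=\Sigma_0+\theta\,\widetilde V^\top(t^2B-t\nu S)\widetilde V,\qquad C_t=C_0-\tfrac12t\theta\nu\,\widetilde U^\top S\widetilde V .$$

For $(\Sigma_t,C_t,L-t\tau)$ we have exactly $f=f_0+tf_1+t^2f_2$, where

$$f_1=-\tau\sigma^q-\theta\nu\sigma(\sigma x_1-y_1)^\top Sx_1,\qquad f_2=\theta\sigma^2x_1^\top Bx_1 .$$

Correspondingly, $F=F_0+tF_1+t^2F_2$, with $F_1,F_2$ continuous in $(M,\tau)$. Since $\rho_1=1$, the second term of $f_1$ vanishes at every zero of $f_0$. Thus $F_1=-\tau R$ on the set (4).

**Step 3: the contribution of one triple.** Suppose $|s|+\Delta\le\varepsilon$ for the index $a$, and $t\le\varepsilon$. Then

$$f_1=-\frac\tau{z_a}-\big(\tau\gamma_a+\theta\nu\,x_1^\top Sx_1\big)s+O(\theta\Delta+s^2). \tag{9}$$

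For $a=1$, this follows from $\sigma x_1-y_1=sx_1+(x_1-y_1)$. For $a\ne1$, it follows from $|x_1|\le\Delta$.

Combine (5) and (9), and complete the squares in $s$ and $\Delta$. As $\theta^2=\varepsilon$, this gives

$$f\ge-\frac{t\tau}{z_a}-\frac{t^2\big(\tau\gamma_a+\theta\nu\,x_1^\top Sx_1\big)^2}{4c_a}+t^2f_2-O(t^2\varepsilon).$$

For $a=1$ we have $\nu\gamma_1=2c_1$ and $\sigma=1+O(\varepsilon)$. For $a\ne1$ we have $x_1=O(\varepsilon)$. In both cases,

$$f\ge e_a+t^2\theta\,x_1^\top(B-\tau S)x_1-O(t^2\varepsilon),\qquad e_a:=-\frac{t\tau}{z_a}-\frac{t^2\tau^2\gamma_a^2}{4c_a}. \tag{10}$$

For the particular choice $\Delta=0$ and $s=t\tau\gamma_a/(2c_a)$, with $t$ small, Lemma 5 and (9) give

$$f=e_a+t^2\theta\,x_1^\top(B-\tau S)x_1+O(t^3). \tag{11}$$

**Step 4: the limit $t\to0$.** Fix $\varepsilon$. Consider any sequence $t\to0$, with $\tau_t\in[1,2]$ and corresponding minimizers $M_t$. Pass to a subsequence along which $\tau_t\to\tau_*$, the rank is constant, and the triples of an SVD of $M_t$ converge. By Lemma 4, the limiting triples form a compact SVD of a minimizer $M_*$ of $F_0$.

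For $P'\in\mathcal P$, the inequalities $F(M_t)\le F(M(P'))$ and $F_0(M_t)\ge0$ imply

$$F_1(M_t)\le F_1(M(P'))+O(t).$$

In the limit, $R(M_*)\ge R(M(P'))$. By Step 1, $M_*=M(P)$ for some $P\in\mathcal P$.

For small $t$, inequality (10) now applies to every triple of $M_t$. Exactly $\operatorname{rank}\widehat P_{aa}$ of them have index $a$, and the sum of $x_1x_1^\top$ over all triples tends to $P$. Therefore

$$F(M_t)\ge e+t^2\theta\langle B-\tau_tS,P\rangle-O(t^2\varepsilon)-o(t^2),\qquad e:=\sum_ae_a\operatorname{rank}\widehat P_{aa}.$$

The number $e$ is the same for all members of $\mathcal P$. For any $P'\in\mathcal P$, replace each $\rho_a$ in $M(P')$ by $\rho_a+t\tau_t\gamma_a/(2c_a)$. By (11), the resulting matrix shows that

$$F(M_t)\le e+t^2\theta\langle B-\tau_tS,P'\rangle+O(t^3).$$

Subtracting, dividing by $t^2\theta$ and letting $t\to0$ yields

$$\langle B-\tau_*S,P\rangle\le\min_{P'\in\mathcal P}\langle B-\tau_*S,P'\rangle+O(\sqrt\varepsilon).$$

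The implied constant does not depend on the sequence, so we may choose $\varepsilon$ in advance to make the error less than $\delta/2$. Then (8) holds eventually along the subsequence. Since the sequence was arbitrary, (8) holds for all $\tau$ and all minimizers once $t$ is small enough.

Fix such a $t$. The pairs $(\tau,M)$ satisfying (8) for some $P$ form an open set. By part 2 of Lemma 4 and the compactness of $[1,2]$, the conclusion persists on a neighborhood of $(\Sigma_t,C_t)$. ∎

### 3.3 A Matrix Equation with Many Solutions

Theorem 6 needs dimension $2(r+1)d$. To obtain a quadratic exponent, we must therefore store $\Omega(d^2)$ independent binary choices in a bounded number of matrix equations. A single equation suffices.

**Lemma 7.** *For every $m\ge1$, there are symmetric $m\times m$ matrices $\Lambda,A$ such that*

$$Z^2+\Lambda Z\Lambda=A \tag{12}$$

*has a finite number $N\ge2^{m^2/12}$ of real symmetric solutions, and these have distinct top-left entries.*

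*Proof.* In this proof, indices run from $0$ to $m-1$. Put $\bar\imath=i-(m-1)/3$ and $w_{ij}=\frac12(\bar\imath^2+\bar\jmath^2)+2\bar\imath\bar\jmath$. These symmetric weights satisfy

$$w_{ij}+w_{jl}+w_{li}=(i+j+l-m+1)^2 .$$

Fix $\kappa>2\max|w_{ij}|$. For small $\alpha>0$, let $\Lambda$ be diagonal with entries $\alpha^{-\kappa(2i-m+1/2)}$. Let $A_{il}=\alpha^{-w_{il}}$ if $i+l<m$, and $A_{il}=0$ otherwise.

Substitute $Z_{ij}=\alpha^{w_{ij}}\zeta_{ij}$ and multiply entry $(i,l)$ of (12) by $\alpha^{w_{il}}$. We obtain

$$\sum_j\alpha^{(i+j+l-m+1)^2}\zeta_{ij}\zeta_{jl}+\alpha^{\chi_{il}}\zeta_{il}=\mathbf 1_{\{i+l<m\}},$$

where $\chi_{il}=2w_{il}-\kappa(2i+2l-2m+1)$. This exponent is positive if $i+l<m$ and negative otherwise. In the second case, divide the equation by $\alpha^{\chi_{il}}$. As $\alpha\to0$, the coefficients converge to those of the system

$$\zeta_{ij}\zeta_{jl}=1\quad(i+j+l=m-1),\qquad\qquad\zeta_{il}=0\quad(i+l\ge m). \tag{13}$$

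This system has one unknown and one equation for each unordered pair $\{i,l\}$, allowing $i=l$.

Each pair with $i+l<m$ extends to exactly one multiset $\{i,j,l\}$ with sum $m-1$. There are at least $m(m+1)/12$ such multisets. For each one, choose a sign and assign it to $\zeta_{ij},\zeta_{jl},\zeta_{li}$. Together with the prescribed zeros, every choice solves (13).

At such a solution, the linearized equations for a multiset are

$$\dot\zeta_{ij}+\dot\zeta_{jl}=\dot\zeta_{jl}+\dot\zeta_{li}=\dot\zeta_{li}+\dot\zeta_{ij}=0.$$

They force all three variables to vanish, also when indices coincide. The Jacobian of (13) is therefore invertible. By the implicit function theorem, (12) has at least $2^{m^2/12}$ nondegenerate solutions for small $\alpha$.

These solutions survive small changes of $A$. By Sard's theorem, we may take $A$ to be a regular value of $Z\mapsto Z^2+\Lambda Z\Lambda$ on symmetric matrices. The solution set is then closed and discrete. It is bounded because $\sigma_{\max}(Z^2)=\sigma_{\max}(Z)^2$, so it is finite.

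Finally, for a generic unit vector $b$, the numbers $b^\top Zb$ are distinct over the solutions. Conjugate (12) by an orthogonal matrix that takes $b$ to the first basis vector. ∎

We next express these solutions as isotropic subspaces and arrange them along a parabola.

**Lemma 8.** *Let $d=6m$, and let $N$ be as in Lemma 7. There are matrices $J_1,\dots,J_7$, symmetric matrices $S,B$, numbers $1<\ell_1<\dots<\ell_{2N}<2$, and a partition of $\mathcal P$ into nonempty sets $\mathcal P_1,\dots,\mathcal P_{2N}$, such that for all $P\in\mathcal P_j$ and all $\tau$,*

$$\langle B-\tau S,P\rangle=(\ell_j-\tau)^2-\tau^2,\qquad P_{4m+1,1}=\frac{(-1)^j}4 .$$

*Proof.* Let $\mathbf e$ be the first basis vector of $\mathbb R^m$, let $\Pi=\mathbf e\mathbf e^\top$, and let $\eta>0$ be small. Let $Q$ be the $6m\times m$ matrix obtained by stacking $Q_0=I,Q_1,\dots,Q_5$. Consider the seven equations

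$$\begin{gathered}\sum_{i=1}^5Q_i^\top Q_i=I,\qquad Q_1=Q_1^\top,\qquad Q_2=Q_1^\top\Lambda,\qquad Q_1^\top Q_1+\eta\Lambda Q_2=\eta^2A,\\ Q_3=Q_1^\top\Pi,\qquad Q_4=\Pi Q_4,\qquad Q_4^\top Q_4=\tfrac14\Pi .\end{gathered}$$

Since $Q_0=I$, every term has the form $Q_i^\top TQ_j$ for a constant matrix $T$. Thus the equations read $Q^\top J_1Q=\dots=Q^\top J_7Q=0$, with $J_1=\operatorname{diag}(-I_m,I_{5m})$.

The last six equations say precisely that

$$Q_1=\eta Z,\qquad Q_2=\eta Z\Lambda,\qquad Q_3=\eta Z\Pi,\qquad Q_4=\tfrac\beta2\Pi,$$

where $Z$ is a symmetric solution of (12) and $\beta=\pm1$. For small $\eta$, each pair $(Z,\beta)$ satisfies $\sum_{i=1}^4Q_i^\top Q_i\preceq I$, so the first equation can be solved for $Q_5$.

A subspace isotropic for $J_1$ contains no nonzero vector whose first $m$ coordinates vanish. Its dimension is therefore at most $m$, and if it equals $m$, the subspace has a unique basis matrix with top block $I$. Hence $\mathcal P$ consists of the projections $P=\frac12QQ^\top$, where $Q$ solves the seven equations. In particular, $P_{4m+1,1}=\beta/4$.

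Put $\ell=\frac32+b_1\mathbf e^\top Z\mathbf e+b_2\beta$. Choose $b_1>0$ small and then $b_2>0$ much smaller. The $2N$ values of $\ell$ are then distinct and lie in $(1,2)$, and the $j$th smallest has $\beta=(-1)^j$. These values define the $\ell_j$ and the partition.

Define the block vectors

$$w_0=(\mathbf e,0,0,0,0,0),\qquad w=\big(\tfrac32\mathbf e,\,0,\,0,\,\tfrac{b_1}\eta\mathbf e,\,2b_2\mathbf e,\,0\big).$$

They satisfy $Q^\top w_0=\mathbf e$ and $Q^\top w=\ell\mathbf e$. With $B=2ww^\top$ and $S=2(ww_0^\top+w_0w^\top)$, we get $\langle B,P\rangle=\ell^2$ and $\langle S,P\rangle=2\ell$. ∎

### 3.4 A Lower Bound for the Number of Transitions

Before stating the main theorem, we show that the two notions in Definition 2 almost always agree. We use standard properties of semialgebraic sets (van den Dries, 1998). A semialgebraic set of positive measure has interior, and one of measure zero is nowhere dense. Semialgebraic choice functions exist, and semialgebraic functions are differentiable on a dense open subset of any open domain.

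**Lemma 9.** *There is a semialgebraic set $\mathcal B$ of pairs $(\Sigma,C)$, whose slice at each $\Sigma\succ0$ has measure zero, outside which every exceptional $\lambda$ is a first-order transition.*

*Proof.* Let $\mathcal B$ consist of the pairs that, for some $\lambda>0$, have two distinct minimizers with the same value of $R$. Since $q$ is rational, $R$ and $\mathcal B$ are semialgebraic.

Suppose a slice has positive measure. It then contains an open set, on which we choose a witness $\lambda(C)$ semialgebraically. Let $\psi(C)$ be the minimum of (2) at $(\Sigma,C,\lambda(C))$. Choose a point $C_*$ at which $\lambda$ and $\psi$ are differentiable.

Let $M$ be any minimizer at $(\Sigma,C_*,\lambda(C_*))$. The function

$$C\mapsto\operatorname{tr}(M\Sigma M^\top)-2\langle C,M\rangle+\lambda(C)R(M)-\psi(C)$$

is nonnegative and vanishes at $C_*$. Its gradient there is zero, so $2M=R(M)\nabla\lambda(C_*)-\nabla\psi(C_*)$. Thus $R(M)$ determines $M$, contradicting the choice of $\lambda(C_*)$. ∎

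**Theorem 10.** *Let $L\ge3$, $n\ge96$ and $m=\lfloor n/96\rfloor$. Every neighborhood of $(I_n,I_n)$ in $\mathbb R^{n\times n}\times\mathbb R^{n\times n}$ contains a nonempty open set of data $(X,Y)$ for which (1) has at least*

$$2^{m^2/12}$$

*first-order transitions. These transitions lie in an interval on which all end-to-end minimizers have the same rank. At each of them, there are end-to-end minimizers $M^+$ and $M^-$ with*

$$M^+_{4m+1,1}>\frac1{10},\qquad M^-_{4m+1,1}<-\frac1{10}.$$

*Proof.* Apply Theorem 6 to the matrices of Lemma 8. This is possible because $2(r+1)d=96m\le n$. Take $\delta$ smaller than $1/20$ and than every $(\ell_{j+1}-\ell_j)^2$. The set $\mathcal B$ is nowhere dense, so we may shrink the resulting open set to avoid it. Fix $(\Sigma,C)$ in this set and put $\lambda=L-t\tau$.

By (8), for every $\tau\in[1,2]$, every minimizer has $|M_{4m+1,1}|>1/5$. At $\tau=\ell_j$, the second inequality in (8) forces $P\in\mathcal P_j$. At that value of $\tau$, the entry therefore has sign $(-1)^j$ for every minimizer.

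Let $T_\pm$ be the set of $\tau\in[\ell_j,\ell_{j+1}]$ at which some minimizer has $\pm M_{4m+1,1}\ge1/5$. By Lemma 4, both sets are closed. They cover the interval, and each contains exactly one endpoint. Hence they meet in its interior. This gives $2N-1\ge2^{m^2/12}$ distinct exceptional values, all of which are first-order transitions by Lemma 9.

The singular values of any minimizer are within $\delta$ of those of $\widehat P$, which has rank $n-8d$. Since $\sigma_{\max}(C)\le\lambda$, part 3 of Lemma 4 shows that the minimizer also has rank $n-8d$.

It remains to rescale. The continuous map

$$(X,Y)\mapsto\big((L-2)XX^\top,\ (L-1)YX^\top\big)$$

has the continuous right inverse $X=(\Sigma/(L-2))^{1/2}$, $Y=CX^{-1}/(L-1)$. For small $\delta$, the preimage of our open set therefore meets the given neighborhood of $(I_n,I_n)$ in a set with nonempty interior. Under this correspondence, $\lambda$ is multiplied by a fixed positive constant, and the minimizers for $(X,Y)$ are $\frac{L-2}{L-1}$ times those for $(\Sigma,C)$. This factor is at least $1/2$, which gives the bounds $\pm1/10$. ∎

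### 3.5 A Matching Upper Bound

We use the following consequence of Khovanskii's theorem (Gabrielov and Vorobjov, 2004, Corollary 3.3). Consider finitely many polynomials of degree at most $\beta$ in $D$ real variables and in the exponentials of $r$ fixed linear forms of those variables. Their common zero set in $\mathbb R^D$ has at most

$$2^{r(r-1)/2+1}(2\beta)^D(2\beta D)^r \tag{14}$$

connected components. Such a set is definable in an o-minimal structure (Wilkie, 1996). Any two points of a component are therefore joined within it by a continuous path that is $C^1$ except at finitely many points (van den Dries, 1998).

**Theorem 11.** *For every $L\ge3$ and all data with $XX^\top\succ0$, problem (1) has at most $2^{66n^2}$ first-order transitions. For each such $X$ and almost every $Y$, the end-to-end minimizer is unique at every other $\lambda>0$.*

*Proof.* Parameterize the matrices of rank $j$ as $M=\sum_{i\le j}e^{s_i}u_iv_i^\top$, where $u_i,v_i$ are columns of $n\times n$ orthogonal matrices. Then $R(M)=\sum_{i\le j}e^{qs_i}$. Put $\Gamma=2(M\Sigma-C)$. A minimizer is stationary under left rotations, right rotations and changes of the $s_i$. Thus

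$$\Gamma M^\top=M\Gamma^\top,\qquad M^\top\Gamma=\Gamma^\top M,\qquad e^{s_i}u_i^\top\Gamma v_i+\lambda qe^{qs_i}=0\quad(i\le j). \tag{15}$$

Along a $C^1$ path of parameters,

$$\dot M=\Omega M+M\Omega'+\sum_{i\le j}\dot s_ie^{s_i}u_iv_i^\top$$

with $\Omega,\Omega'$ skew-symmetric. If (15) holds along the path, with $\lambda$ also varying, the derivative of $F(M)$ is therefore $\dot\lambda R(M)$.

For $0\le j,j'\le n$, let $\mathcal A_{j,j'}$ be the set of parameters of two matrices $M,M'$ of ranks $j,j'$, together with $\lambda,\omega\in\mathbb R$, such that both matrices satisfy (15) and

$$F(M)=F(M'),\qquad\omega\big(R(M)-R(M')\big)=1 .$$

Along a $C^1$ path in this set, $\dot\lambda\,(R(M)-R(M'))=0$, and so $\dot\lambda=0$. Hence $\lambda$ is constant on each connected component. Every first-order transition occurs in one of these $(n+1)^2$ sets, so it suffices to count their components.

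The defining equations, including orthogonality, have degree at most $6$. They involve at most $4n^2+2n+2\le8n^2$ variables and at most $4n$ exponentials. By (14), the total number of components is at most

$$(n+1)^2\,2^{8n^2}\,12^{8n^2}\,(96n^2)^{4n}\le2^{66n^2}.$$

The last assertion follows from Lemma 9, because the linear map $Y\mapsto YX^\top$ is surjective. ∎

## 4 Discussion

The lower bound needs both depth and anisotropy. There are no transitions at depth two, and there are at most $n$ for whitened inputs. There are also at most $n$ for the rank penalty, which is the pointwise limit of $R$ as $L\to\infty$, because that penalty takes only $n+1$ values. In contrast, the worst case at every finite depth $L\ge3$ is $2^{\Theta(n^2)}$, even when the condition number of the input covariance is required to be below any prescribed number greater than one.

The generic uniqueness found by Kamber and Parhi thus survives for all full-rank inputs, by Theorem 11. Their description of the exceptional set by one threshold per singular value does not. The additional transitions are invisible in the rank, although they change a prediction by a constant amount.

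These are worst-case statements about global minimizers. The transitions we construct lie in a short interval of $\lambda$, and we give no estimate of the size of the open set of data. We make no claim about random data or about the points reached by gradient descent. The constants in the two exponents are far apart, and we have not tried to optimize them.

## 5 Conclusion

We determined, up to constant factors in the exponent, the largest number of weight decay transitions of a deep linear network with $n$ inputs and $n$ outputs. This number is $2^{\Theta(n^2)}$ at every depth $L\ge3$, compared with at most $n$ for deep matrix factorization. The worst-case order is already attained by arbitrarily small perturbations of the problem of factorizing the identity.
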